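# Network Approximation of Dynamical Systems: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Dingankar and Sandberg. It concerns bounded Banach-space-valued maps on a closed set of inputs that obey a common growth bound and common local Lipschitz bounds. Such a map is continuous in a weighted norm if and only if it can be uniformly approximated by tensor product networks, provided that the input functionals can approximate bounded linear functionals and sums of the nonlinearities can approximate the exponential. The proof uses compactness and the variance of the binomial distribution, and it quotes no density theorem.

## I. Introduction

This paper concerns the uniform approximation of the input-output map $G$ of a time-varying nonlinear system by networks of the form

$$\sum_{i=1}^{\ell}\sum_{j=1}^{k(i)} c_{ij}\,u_{ij}[y_{ij}(\cdot)]\,v_i. \tag{1}$$

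Here $G$ takes a set $B$ of input functions into a Banach space $E$, the $y_{ij}$ are functionals, the $u_{ij}$ are scalar nonlinearities, the $c_{ij}$ are real, and the $v_i$ lie in $E$. Dingankar and Sandberg [1] showed that, under the hypotheses recalled in Section II, arbitrarily good approximations exist exactly when $G$ is continuous in a weighted norm. Our purpose is to prove their theorem more simply, with no added hypotheses.

To see the idea, suppose for a moment that the input is a number $s\in[0,1]$. A continuous $G$ is then approximated by its Bernstein polynomials [2],

$$\sum_{j=0}^{N}\binom Nj s^j(1-s)^{N-j}\,G(j/N), \tag{2}$$

and the dimension of $E$ plays no role. If $s$ is the exponential of a linear functional, then so is each power of $s$, and (2) is already a sum of the type (1).

Two things prevent us from using (2) on $B$. An input has infinitely many coordinates, and the grid points need not correspond to inputs in $B$, so that $G$ may be undefined there. One covering argument removes the first difficulty. For the second, we evaluate $G$ at the input whose coordinates are *nearest* to the grid point. This at most doubles the distances in Bernstein's estimate.

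The proof in [1] obtains compactness of $B$ from a truncation lemma and the Ascoli-Arzelà theorem. It then separates the output vectors from the input functionals by a theorem of Buck [3], and approximates the functionals using the Hahn-Banach and Stone-Weierstrass theorems. The shortest alternative we know keeps this plan, with a partition of unity in place of Buck's theorem. Recent results in related settings also rest on a Stone-Weierstrass theorem [4], or on that theorem together with partitions of unity [5]. Even the short proofs of Stone-Weierstrass [6], [7] need polynomial approximations of a step function, followed by repeated coverings or a minimality argument. In the proof below, the separation of the output vectors and the approximation of the functionals are both done by the single estimate (9).

The ingredients are classical. Lemma 1 is the usual diagonal argument, as used for fading memory in [8]. Lemma 2 is a version of the quadratic inequality behind Korovkin's theorem (see [9]). Sampling at nearest points is familiar from Whitney's extension theorem [10]. The use of exponential sums, and the final passage from them to (1), follow [11] and [1, Appendix B]; see also [12] for the link between networks and polynomials. The closest construction we know is that of D'Ambrosio [13], who studies Bernstein polynomials of vector-valued maps defined on a whole infinite-dimensional cube. Our contribution is to combine these devices so that no extension of $G$ and no density theorem is needed.

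## II. Preliminaries

The setting is that of [1]. Fix positive integers $m$ and $n$, put $D=\mathbb R_+^m$, and write $c_a=[0,a]^m$ for $a\ge0$. All Euclidean norms are written $|\cdot|$. The output space $E$ is a real Banach space with norm $\|\cdot\|_E$.

Let $w:D\to(0,1]$ be continuous and tend to zero at infinity. The normed space $X_w$ consists of the continuous $x:D\to\mathbb R^n$ with

$$\|x\|_w:=\sup_{\alpha\in D}w(\alpha)|x(\alpha)|<\infty,$$

and $X_w^*$ is its space of bounded linear functionals.

Let $\lambda:\mathbb R_+\to\mathbb R_+$ and $r:D\to\mathbb R_+$ be functions,¹ with

$$\lim_{|\alpha|\to\infty}r(\alpha)w(\alpha)=0. \tag{3}$$

The input set $B$ is a nonempty closed subset of $X_w$, each of whose members $x$ satisfies:

- (a) $|x(\alpha)|\le r(\alpha)$ for $\alpha\in D$.
- (b) $|x(\alpha)-x(\beta)|\le\lambda(a)|\alpha-\beta|$ for $a\ge0$ and $\alpha,\beta\in c_a$.

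The networks are built from a set $Y$ of continuous maps $X_w\to\mathbb R$ and a set $U$ of continuous maps $\mathbb R\to\mathbb R$. We assume that:

- (c) Each element of $X_w^*$ can be approximated arbitrarily well, uniformly on $B$, by elements of $Y$.
- (d) On each bounded interval, $\exp$ can be approximated arbitrarily well, uniformly, by finite sums of elements of $U$.

Finally, $\mathcal T$ is the set of maps $B\to E$ of the form (1), with $\ell$ and the $k(i)$ positive integers, $c_{ij}\in\mathbb R$, $u_{ij}\in U$, $y_{ij}\in Y$, and $v_i\in E$.

¹ In [1], $r$ is also required to be continuous and nondecreasing in $\max_i\alpha_i$. Neither property is needed here.

## III. Continuity and Approximation of Input-Output Maps

### A. The theorem and its proof

**Theorem 1** ([1]) *Under the assumptions of Section II, the following are equivalent for a bounded map $G:B\to E$.*

1. *$G$ is continuous with respect to $\|\cdot\|_w$.*
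2. *For each $\epsilon>0$, some $M\in\mathcal T$ satisfies $\|Gx-Mx\|_E<\epsilon$ for all $x\in B$.*

**Proof: 1 ⇒ 2.** Let $Q$ be the countable set of points of $D$ with rational coordinates. We begin with the input set.

**Lemma 1** *$B$ is compact.*

*Proof of the Lemma:* Let $\delta>0$. By (3), choose $a$ so that $rw\le\delta$ outside $c_a$. Choose a finite set $F\subset Q\cap c_a$ such that each $\alpha\in c_a$ has a $\beta\in F$ with $\lambda(a)|\alpha-\beta|\le\delta$. Using (a) outside $c_a$, and (b) with $w\le1$ inside, we get

$$\|x-z\|_w\le2\delta+\max_{\beta\in F}|x(\beta)-z(\beta)|,\qquad x,z\in B. \tag{4}$$

By (a) and diagonal selection, any sequence in $B$ has a subsequence $\{x_p\}$ that converges at every point of $Q$. Since $\delta$ in (4) is arbitrary, $\{wx_p\}$ is uniformly Cauchy, and so converges uniformly to a bounded continuous $f$. Thus $x_p\to f/w$ in $X_w$, and the limit lies in the closed set $B$. ∎

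We next give $B$ coordinates. List as $\phi_1,\phi_2,\ldots$ the functionals $x\mapsto x_i(\beta)$, where $\beta\in Q$ and $x_i$ is the $i$th component of $x$. They belong to $X_w^*$ because $|x_i(\beta)|\le\|x\|_w/w(\beta)$. With $\beta_k$ the point at which $\phi_k$ samples, put

$$s_k(x)=\exp[\phi_k(x)-r(\beta_k)],\qquad S_d(x)=(s_1(x),\ldots,s_d(x)).$$

The $s_k$ are continuous, and by (a) they map $B$ into $[0,1]$. They separate the points of $B$, since continuous functions that agree on $Q$ are equal.

Now let $G$ be continuous and fix $\epsilon>0$.

**Lemma 2** *There is a positive integer $d$ such that*

$$\|Gx-Gz\|_E<\epsilon+d\,|S_d(x)-S_d(z)|^2,\qquad x,z\in B. \tag{5}$$

*Proof of the Lemma:* For each $d$, the pairs $(x,z)$ that satisfy the inequality form an open subset of $B\times B$, and these sets increase with $d$. They cover $B\times B$: the left side vanishes if $x=z$, and the right side tends to infinity with $d$ if $x\ne z$. By compactness, one of them is all of $B\times B$. ∎

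Fix such a $d$, write $S=S_d$, and take an integer $N>d^2/\epsilon$. For $\xi$ in the grid $\{0,1/N,\ldots,1\}^d$ and $x\in B$, let

$$p_\xi(x)=\prod_{k=1}^d\binom N{N\xi_k}s_k(x)^{N\xi_k}\,[1-s_k(x)]^{N-N\xi_k}.$$

These are Bernstein's weights. They are nonnegative, and the binomial variance formula (see Appendix A) gives

$$\sum_\xi p_\xi(x)=1,\qquad\sum_\xi p_\xi(x)\,|\xi-S(x)|^2\le\frac d{4N}. \tag{6}$$

For each $\xi$, use compactness to choose $z_\xi\in B$ that minimizes $|\xi-S(z)|$ over $z\in B$. Then

$$|S(x)-S(z_\xi)|\le|S(x)-\xi|+|\xi-S(z_\xi)|\le2|\xi-S(x)|,\qquad x\in B. \tag{7}$$

Define

$$Px=\sum_\xi p_\xi(x)\,Gz_\xi. \tag{8}$$

By (5), (6) and (7), for every $x\in B$,

$$\begin{aligned}
\|Gx-Px\|_E&\le\sum_\xi p_\xi(x)\,\|Gx-Gz_\xi\|_E\\
&\le\sum_\xi p_\xi(x)\big(\epsilon+4d\,|\xi-S(x)|^2\big)\le\epsilon+\frac{d^2}N<2\epsilon.
\end{aligned}\tag{9}$$

It remains to pass from $P$ to a network. The map $P$ is a polynomial in $s_1,\ldots,s_d$ with coefficients in $E$, and each monomial is a constant times the exponential of a linear combination of $\phi_1,\ldots,\phi_d$. Hence²

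$$Px=\sum_{i=1}^\ell\exp[\psi_i(x)]\,v_i,\qquad\psi_i\in X_w^*,\quad v_i\in E.$$

Choose $\eta>0$ with $2\eta\sum_i\|v_i\|_E<\epsilon$, and choose a bounded open interval $I$ that contains all the compact sets $\psi_i(B)$. By (c) and the uniform continuity of $\exp$ on $I$, there are $y_i\in Y$ with $y_i(B)\subset I$ and $|\exp\psi_i-\exp y_i|<\eta$ on $B$. By (d), there are $u_1,\ldots,u_q\in U$ with $|\exp-\sum_ju_j|<\eta$ on $I$. The map

$$Mx=\sum_{i=1}^\ell\sum_{j=1}^q u_j[y_i(x)]\,v_i$$

belongs to $\mathcal T$ and satisfies $\|Px-Mx\|_E\le2\eta\sum_i\|v_i\|_E<\epsilon$ on $B$. With (9), this gives $\|Gx-Mx\|_E<3\epsilon$ on $B$. Since $\epsilon$ is arbitrary, Condition 2 holds.

**2 ⇒ 1.** The members of $\mathcal T$ are continuous, and so is any uniform limit of them. ∎

² When $Y=X_w^*$ and $U=\{\exp\}$, this shows that $P\in\mathcal T$, and the proof can stop here.

**Comment.** The proof does not use the completeness of $E$ or the assumed boundedness of $G$. Also, once $d$ and $N$ are fixed, the weights $p_\xi$ and the test inputs $z_\xi$ do not depend on $G$. Thus $Px$ is a convex combination of finitely many responses of the system, with weights computed from $d$ scalar samples of $x$.

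## IV. Conclusion

We have proved the theorem of [1] under its original hypotheses, with some of them left unused. Beyond elementary facts about compactness and uniform convergence, the argument needs only the inequality (5), the binomial variance in (6), and the triangle inequality (7). It also gives the formula (8) for an approximant. The integer $d$ comes from a compactness argument and (8) has $(N+1)^d$ terms, so we make no claim that the resulting networks are small.

## Appendix A

### Proof of (6)

Fix $x\in B$. Let $\theta_{kt}$, for $1\le k\le d$ and $1\le t\le N$, be independent random variables with values in $\{0,1\}$ and means $s_k(x)$. Put $\Xi_k=N^{-1}\sum_t\theta_{kt}$. Then $p_\xi(x)$ is the probability that $(\Xi_1,\ldots,\Xi_d)=\xi$, so the first sum in (6) equals one. The second sum equals

$$\sum_{k=1}^d\operatorname{Var}\Xi_k=\sum_{k=1}^d\frac{s_k(x)[1-s_k(x)]}{N}\le\frac d{4N}.$$
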